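# Local Search Finds the Global Solution of Soft $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, Chen, Wang and Li gave a sufficient condition, stated through a truncated SVD, for a global solution of Soft $k$-Means (S$k$M). Their motivation was that local methods had no global guarantee on this non-convex problem. We replace their condition by a local one that is necessary and sufficient: for every data matrix, the global solutions are exactly the second-order stationary points. We then supply the missing guarantee. For all data outside a proper algebraic set, relaxed proximal alternating minimization and relaxed projected gradient descent converge linearly to a global solution from almost every feasible starting point. We assume no spectral initialization, injected noise, boundedness of the iterates or strict complementarity. A four-point example shows that some data must be excluded.

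## I. Introduction

Clustering the columns of $X\in\mathbb R^{d\times n}$ by $k$-Means amounts to approximating $X$ by $FG^\top$, where $F\in\mathbb R^{d\times k}$ holds the prototypes and each row of $G\in\mathbb R^{n\times k}$ is a vertex of the probability simplex. Letting the rows range over the whole simplex gives Soft $k$-Means [2]:

$$\min_{F,\;G\ge0,\;G\mathbf 1=\mathbf 1}\ f(F,G)=\tfrac12\|X-FG^\top\|^2. \tag{1}$$

Let $\bar x$ be the data mean, and let $U_{k-1}\Sigma_{k-1}V_{k-1}^\top$ be a truncated SVD of the centered data. The main theorem of Nie et al. [1] says that if $\Sigma_{k-1}V_{k-1}^\top=SG^\top$ with $G$ feasible, then $(U_{k-1}S+\bar x\mathbf 1^\top,G)$ solves (1). They also construct such a pair.

That theorem certifies solutions built from the SVD. It does not say whether (1) has other local minima, or where alternating minimization and projected gradient descent, the methods used for (1) since [3], end up. We study these two questions.

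**Contributions.**

- For every $X$, we show that global optimality, local optimality and second-order stationarity are equivalent (Theorem 1). This contains the main theorem of [1].
- For generic $X$, we show that curvature need only be tested along directions that preserve the zeros of $G$, provided every prototype is used (Theorem 2).
- For generic $X$, we prove that relaxed versions of both local methods converge linearly to a global solution from almost every start (Theorem 3). This is our main result. It is false without a restriction on $X$ (Theorem 4).

**Organization.** Section II reviews related work and Section III describes the methods. Section IV states the results and outlines the argument. Section V discusses their scope and Section VI concludes. Complete proofs are in the Appendix.

## II. Prior Work

### A. Low-Rank Approximation and Semi-NMF

The construction in [1] encloses the projected data in a large simplex. Gillis and Kumar [4] used the same geometric fact for semi-nonnegative factorization. Without sign constraints, the absence of spurious local minima goes back to Baldi and Hornik [5]. The singular-vector perturbation in our proof of Theorem 1 adapts that classical argument.

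### B. Convergence to Stationary Points

Attouch et al. [6] used the Łojasiewicz inequality to show that bounded runs of proximal alternating minimization converge to stationary points. We use the same summation argument. The level sets of (1) are unbounded, so we also need an inequality that remains valid as $\|F\|\to\infty$.

### C. Saddle Avoidance

Smooth first-order methods avoid strict saddles from almost every start [7], [8]. With even one linear inequality this can fail [9]. Davis and Drusvyatskiy [10] recover avoidance at saddles that have an active manifold, and we borrow their use of relaxation to control null sets. For polyhedral constraints their hypothesis amounts to strict complementarity. By Lemma 1 below, this fails at every boundary stationary point of (1), for every $X$. The recent paper [11] works without strict complementarity, but concerns sparse optimization and a method with randomized steps.

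## III. Notations and Algorithm

### A. Notations

Let $n,k\ge2$. Norms are Euclidean or Frobenius. The symbol $\ge$ is entrywise, $\preceq$ is the semidefinite order, and SPD means symmetric positive definite. Put $H_m=I-\frac1m\mathbf 1\mathbf 1^\top$ and $\bar X=XH_n$. For $z=(F,G)$, put $R=X-FG^\top$. The columns of $F$, $R$ and $G^\top$ are $f_j$, $r_i$ and $g_i$. Positive constants $c,C$ may change from line to line. A sequence is *negligible* if it is $O(\rho^t)$ for some $\rho<1$.

Let $\mathcal E=\{(F,G):G\mathbf 1=\mathbf 1\}$, with direction space $\mathcal W=\{(A,B):B\mathbf 1=0\}$, and let $\mathcal P\subset\mathcal E$ be the feasible set. Derivatives and Lebesgue measure refer to $\mathcal E$. For $w=(A,B)\in\mathcal W$ put $Jw=AG^\top+FB^\top$, so that $J^*Z=(ZG,Z^\top FH_k)$. Then

$$\nabla f=-(RG,\;R^\top FH_k),\qquad \nabla^2f\,w=J^*Jw-(RB,\;R^\top AH_k). \tag{2}$$

For feasible $z$ define

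$$\gamma(z)=\max_{G'\ge0,\;G'\mathbf 1=\mathbf 1}\langle R^\top F,G'-G\rangle=\sum_i\max_j r_i^\top(f_j-Fg_i).$$

Every term of this sum is nonnegative. A feasible point is *stationary* (a KKT point) if $RG=0$ and $\gamma=0$.

A *pattern* is a set $\Omega\subset[n]\times[k]$ that meets every row. The spaces $\mathcal E_\Omega\subset\mathcal E$ and $\mathcal W_\Omega\subset\mathcal W$ consist of the pairs whose second matrix vanishes outside $\Omega$.

### B. Algorithm

Given $z=(F,G)$ and $\eta>0$, we compute a trial point $\hat z=(\hat F,\hat G)$ by one of two rules. Each rule has a step bound $L$.

**AM (proximal alternating minimization).** Put $L(z)=(1-\theta)\|R\|$ and

$$\hat F=\arg\min_{F'}\ f(F',G)+\tfrac1{2\eta}\|F'-F\|^2,\qquad \hat G=\arg\min_{G'\ge0,\;G'\mathbf 1=\mathbf 1}f(\hat F,G')+\tfrac1{2\eta}\|G'-G\|^2.$$

**PG (projected gradient).** Put $L(z)=8(n+\|X\|+\|F\|^2)$, and let $\hat z$ be the Euclidean projection of $z-\eta\nabla f(z)$ onto $\mathcal P$.

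> **Algorithm 1.** Input: $X$, $k$, $z_0\in\mathcal P$, $\eta>0$, $\theta\in(0,1)$ and one of the two rules. For $t=0,1,\dots$:
>
> 1. While $\eta L(z_t)>1$, halve $\eta$. Call the resulting value $\eta_t$.
> 2. Compute $\hat z_t$ from $z_t$.
> 3. Set $z_{t+1}=(1-\theta)z_t+\theta\hat z_t$.

**Remark 1.** The parameter $\theta$ may be arbitrarily close to $1$. The AM rule then permits arbitrarily large $\eta$, so both departures from exact alternating minimization can be made as small as desired.

## IV. Main Theory

### A. Our Results

**Theorem 1 (Optimality).** *For every $X$ and every feasible $z=(F,G)$, the following are equivalent.*

1. *$z$ is a global solution of (1).*
2. *$z$ is a local solution of (1).*
3. *$z$ is stationary, and $\langle w,\nabla^2f(z)w\rangle\ge0$ for every feasible direction $w$.*
4. *$FG^\top-\bar x\mathbf 1^\top$ is a best approximation of $\bar X$ of rank at most $k-1$.*

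**Remark 2.** The hypothesis of [1, Theorem 1] implies condition 4, so that theorem follows from $4\Rightarrow1$.

Condition 3 includes directions that make zero memberships positive. A local method need not explore them. For most data they can be ignored.

**Definition 1 (Regular data).** The matrix $X$ is *regular* if both of the following hold.

- (R1) $\bar X$ has $\min(d,n-1)$ distinct positive singular values, and the corresponding right singular vectors have no zero entry.
- (R2) For every pattern $\Omega$ and every $z\in\mathcal E_\Omega$ with $\nabla f(z)=0$, we have $\operatorname{range}J^*\subset\nabla^2f(z)\,\mathcal W_\Omega$.

**Theorem 2 (Optimality from one face).** *(a) The irregular matrices lie in a proper algebraic subset of $\mathbb R^{d\times n}$, which depends only on $d,n,k$.*

*(b) Let $X$ be regular, let the pattern $\Omega$ meet every column, and let $z\in\mathcal E_\Omega$ be stationary. If $\nabla^2f(z)$ is positive semidefinite on $\mathcal W_\Omega$, then $z$ is a global solution.*

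**Theorem 3 (Global convergence).** *Let $X$ be regular. Fix either rule, any $\theta\in(0,1)$ and any initial $\eta>0$. From every $z_0\in\mathcal P$, Algorithm 1 converges to a stationary point $z_\infty$, with $\|z_t-z_\infty\|=O(\rho^t)$ for some $\rho<1$. For almost every $z_0\in\mathcal P$, the limit is a global solution of (1).*

**Remark 3.** If the entries of $X$ have a joint density, then $X$ is regular with probability one. No cluster structure, lower bound on a spectral gap, or relation among $d,n,k$ is required.

### B. Proof Sketch

The starting point is that the sign constraints exert no force at a stationary point.

**Lemma 1.** *On $\mathcal P$ we have $\|R^\top FH_k\|\le C(\gamma+\|F\|\|RG\|)$, with $C$ depending only on $k$. In particular, $\nabla f=0$ at every stationary point.*

Dilating the prototypes moves $G$ into the interior without changing $FG^\top$. Together with Lemma 1, this reduces Theorem 1 to an unconstrained calculation. Theorem 2 uses Sard's theorem in the variable $X$.

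For Theorem 3, we first prove convergence by an error bound with explicit dependence on $\|F\|$. Let $\mathcal R$ be the set of all subsums of the SVD of $\bar X$, which is finite under (R1). Let $\mathcal C=\{\frac12\|R_*\|^2:R_*\in\mathcal R\}$.

**Lemma 2.** *Assume (R1) and put $\delta(z)=\gamma(z)+(1+\|F\|)\|RG\|$. On each sublevel set of $f$ in $\mathcal P$ we have $\operatorname{dist}(f(z),\mathcal C)\le C\delta(z)^2$.*

**Lemma 3.** *Assume (R1). In every run, $\eta_t$ is eventually constant, and $z_t-z_\infty$ is negligible for some stationary point $z_\infty$.*

Next we put the two rules in a common form. For PG, let $S(z)=z-\eta\nabla f(z)$ and $Q(z)=I$. For AM, let $S(z)$ be the trial point computed without the constraint $G'\ge0$, and let $Q(z)(A,B)=(A,\,B+\eta B\hat F^\top\hat FH_k)$.

In both cases $S$ and $Q$ are analytic on $\mathcal E$, and $Q(z)$ is SPD on $\mathcal W$. The point $\hat z$ is the projection of $S(z)$ onto $\mathcal P$ in the metric $Q(z)$. Projecting onto $\mathcal E_\Omega$ instead gives the analytic map

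$$T_\Omega(z)=(1-\theta)z+\theta\big[o+Q_\Omega^+(z)Q(z)(S(z)-o)\big]. \tag{3}$$

Here $o\in\mathcal E_\Omega$ is arbitrary, $Q_\Omega^+=(P_\Omega QP_\Omega)^\dagger$, and $P_\Omega$ is the orthogonal projector onto $\mathcal W_\Omega$. Each iteration applies $T_\Omega$ with $\Omega=\operatorname{supp}\hat G_t$.

**Lemma 4.** *Assume (R1). Every run has a pattern $\Omega$ such that $z_\infty\in\mathcal E_\Omega$ and $z_{t+1}=T_\Omega(z_t)$ for all large $t$.*

If $z_\infty$ is not optimal, Theorem 2 leaves two cases. Either $z_\infty$ is an unstable fixed point of $T_\Omega$, or $\Omega$ leaves a prototype unused. In the second case, Lemma 1 forces that prototype to end on a prescribed hyperplane. We show that each case occurs only for a null set of starting points.

## V. Discussions

### A. Irregular Data

Theorem 1 holds for all data, but Theorem 3 does not. Thus the absence of spurious local minima is not enough for global convergence.

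**Theorem 4.** *Let $k=2$, and let $X$ have the four columns $(\pm1,\pm b)^\top$ with $b>1$. Let $z_*$ have prototypes $(\pm1,0)^\top$, with each point assigned wholly to the nearer one. Then $f(z_*)$ is $b^2$ times the optimum. For either rule, every $\theta\in(0,1)$ and every $\eta<1/L(z_*)$, Algorithm 1 converges to $z_*$ from a nonempty open set of starting points.*

### B. Stability

An arbitrarily small perturbation of the data removes this obstruction.

**Corollary 1.** *Let $X$ be arbitrary. Draw $N$ and $z_0\in\mathcal P$ independently from densities, with $\|N\|\le\epsilon$, and run Algorithm 1 on $X+N$. Almost surely, the limit satisfies*

$$\|X-F_\infty G_\infty^\top\|\le\min_{\mathcal P}\|X-FG^\top\|+2\epsilon.$$

*Proof.* By Theorems 2(a) and 3, the limit is almost surely optimal for $X+N$. Apply the triangle inequality twice. ∎

### C. Scope

Our proof does not cover $\theta=1$ or $\eta=\infty$, where one step can map an open set into a null set. The constants in the linear rate depend on the run, so we obtain no worst-case iteration bound. The non-uniqueness of solutions discussed in [1] also remains.

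## VI. Conclusion

Global optimality in Soft $k$-Means is a local property. For generic data, relaxed proximal alternating minimization and relaxed projected gradient descent reach a global solution from almost every start. Whether the unrelaxed methods do so is left open.

## Appendix

### A. Theorems

**Proof of Theorem 1.** The implication $1\Rightarrow2$ is trivial. A local solution is stationary, so $\nabla f=0$ there by Lemma 1. Taylor expansion then gives $2\Rightarrow3$.

For any feasible pair, $\bar Y:=FG^\top H_n=FH_kG^\top H_n$ has rank at most $k-1$, and $\|R\|\ge\|RH_n\|=\|\bar X-\bar Y\|$. This gives $4\Rightarrow1$.

Assume condition 3. The dilation direction $w_0=(FH_k,-GH_k)$ satisfies $Jw_0=0$. By (2) and Lemma 1, it also satisfies $\nabla^2f\,w_0=0$. Its second component equals $1/k$ wherever $G$ vanishes. Hence, for any $w\in\mathcal W$, the direction $w+sw_0$ is feasible for large $s$ and has the same curvature as $w$. So $\nabla^2f\succeq0$ on $\mathcal W$.

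Since $R\mathbf 1=RG\mathbf 1=0$, we have $FG^\top=\bar x\mathbf 1^\top+\bar Y$ and

$$\bar X=\bar Y+R,\qquad R^\top\bar Y=0,\qquad R\bar Y^\top=0. \tag{4}$$

These identities hold at every stationary point. They show that SVDs of $\bar Y$ and $R$ together form an SVD of $\bar X$. If $R=0$, condition 4 holds.

Otherwise, let $(\sigma,u,v)$ be a top singular triple of $R$. Then $u^\top FH_k=0$ and $v^\top G=0$. Testing the Hessian on $(ua^\top,vb^\top)$ with $b\perp\mathbf 1$ gives

$$\|Ga\|^2+\|Fb\|^2\ge2\sigma a^\top b.$$

Rescaling $a$ and $b$, and adding a multiple of $\mathbf 1$ to $a$, we obtain

$$\sigma|a^\top b|\le\|H_nGa\|\,\|Fb\|\qquad(a\in\mathbb R^k,\ b\perp\mathbf 1). \tag{5}$$

Taking $a=b$ shows that $F$ and $H_nG$ are injective on $\mathbf 1^\perp$. Hence $\bar Y$ has rank $k-1$. Let $(\tau,u',v')$ be its smallest positive singular triple. With $a=F^\top u'$ and $b=G^\top v'$, inequality (5) reads $\sigma\tau\le\tau^2$. Thus $\bar Y$ carries the $k-1$ largest singular values of $\bar X$, which is condition 4. ∎

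**Proof of Theorem 2.** (a) We use three facts from [13]:

- A semialgebraic set is a finite union of smooth semialgebraic manifolds.
- The critical values of a smooth semialgebraic map form a null semialgebraic set.
- A null semialgebraic set lies in a proper algebraic set.

The set where (R1) fails is semialgebraic. It is null because, for Gaussian $X$, the $\min(d,n-1)$ singular values are almost surely positive and distinct, and each right singular vector is, up to sign, uniform on the unit sphere of $\mathbf 1^\perp$.

For each $\Omega$, decompose $\{(X,z):z\in\mathcal E_\Omega,\ \nabla f(z)=0\}$ into manifolds. Discard the critical values of their projections to $X$. For any remaining $X$, any $(X,z)$ in this set and any $Z\in\mathbb R^{d\times n}$, some curve in the set passes through $(X,z)$ with velocity $(Z,w)$, where $w\in\mathcal W_\Omega$. Differentiating $\nabla f=0$ along the curve gives $\nabla^2f\,w=J^*Z$. This is (R2).

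(b) We may assume $R\ne0$. By (4), $R\in\mathcal R$, so (R1) gives $r_i\ne0$ for every $i$. Semidefiniteness on $\mathcal W_\Omega$ implies

$$w\in\mathcal W_\Omega,\quad\langle w,\nabla^2f\,w\rangle=0\quad\Longrightarrow\quad\nabla^2f\,w\perp\mathcal W_\Omega. \tag{6}$$

*Step 1: $G$ has rank $k$.* Suppose $G\beta=0$. For any $a\in\mathbb R^d$, the direction $w=(a\beta^\top,0)$ has $\nabla^2f\,w=-(0,R^\top a\beta^\top H_k)$, so (6) applies. It gives $(r_i^\top a)(\beta_j-\beta_l)=0$ whenever $(i,j),(i,l)\in\Omega$. Thus $\beta$ is constant on each row of $\Omega$. That constant is $g_i^\top\beta=0$. Since $\Omega$ meets every column, $\beta=0$.

*Step 2: $F$ is injective on $\mathbf 1^\perp$.* Suppose $Fb=0$ with $0\ne b\perp\mathbf 1$. Let $(\sigma,u,v)$ be a top singular triple of $R$, and put $w=(0,vb^\top)$. By Step 1 and $u^\top FH_k=0$,

$$\nabla^2f\,w=-(\sigma ub^\top,0)=J^*(-\sigma ub^\top G^\dagger).$$

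By (R2), some $w'\in\mathcal W_\Omega$ has $\nabla^2f\,w'=\nabla^2f\,w$. Symmetry gives $\langle w',\nabla^2f\,w'\rangle=\langle w,\nabla^2f\,w\rangle=0$. But $\nabla^2f\,w'$ is a nonzero element of $\mathcal W_\Omega$, contradicting (6).

*Step 3: the full Hessian is semidefinite.* Suppose $AG^\top+FB^\top=0$ with $(A,B)\in\mathcal W$. Multiplying by $R^\top$ on the left gives $R^\top AG^\top=0$, so $R^\top A=0$ by Step 1. Multiplying by $R^\top$ on the right gives $F(RB)^\top=0$, so $RB=0$ by Step 2. Hence $\ker J\subset\ker\nabla^2f$, and therefore

$$\operatorname{range}\nabla^2f\subset\operatorname{range}J^*\subset\nabla^2f\,\mathcal W_\Omega.$$

It follows that $\mathcal W=\mathcal W_\Omega+\ker\nabla^2f$. So $\nabla^2f\succeq0$ on $\mathcal W$, and Theorem 1 applies. ∎

**Proof of Theorem 3.** The first assertion is Lemma 3. For the second we use Lemma 5 below and the following consequence of the center-stable manifold theorem [14, Theorem III.7]. If a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than $1$, then the points whose forward orbits stay in a sufficiently small neighborhood of it form a null set.

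Fix $\Omega$ and $\eta$. Let $\mathcal Z$ be the set of non-optimal stationary points $z_*\in\mathcal E_\Omega$ with $\eta L(z_*)\le1$.

*Claim.* Every $z_*\in\mathcal Z$ has an open neighborhood $\mathcal B$ such that the points whose $T_\Omega$-orbits stay in $\mathcal B$ and converge to a point of $\mathcal Z$ form a null set.

If $M_\Omega=DT_\Omega(z_*)$ has an eigenvalue greater than $1$, the quoted theorem proves the claim. Otherwise, Lemma 5 shows that $M_\Omega$ has norm at most $1$ in the metric $\Lambda$. Restricting $Q_\Omega^+\Lambda$ to $\mathcal W_\Omega$ gives $\Lambda\preceq Q$ on that space. Hence $\eta\nabla^2f(z_*)\succeq Q-\Lambda\succeq0$ on $\mathcal W_\Omega$. By Theorem 2, $\Omega$ misses some column $j$.

Let $\mathcal B$ be a $\Lambda$-ball of small radius $\epsilon$ about $z_*$, on which $T_\Omega$ is $(1+\theta)$-Lipschitz. Since $\mathcal R$ is finite, we may assume that all stationary points in the closure of $\mathcal B$ have the same residual $R_*\ne0$. Let $u$ be a unit vector in its range. At each of these points $u^\top FH_k=0$ by Lemma 1. Therefore

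$$u^\top f_j=u^\top Fg_1=u^\top(x_1-r_{*,1})=:\kappa,$$

and $\kappa$ does not depend on the point.

Along a $T_\Omega$-orbit, column $j$ of $G_t$ equals $(1-\theta)^th$, where $h$ is its initial value. Under either rule, $\hat F-F=\eta\tilde R(z)G$ with $\tilde R$ smooth: $\tilde R=R$ for PG, and $\tilde R=X-\hat FG^\top$ for AM. Every orbit in the claim therefore satisfies

$$\kappa-u^\top f_{j,0}=\theta\eta\sum_{t\ge0}(1-\theta)^t\,u^\top\tilde R(z_t)\,h. \tag{7}$$

Consider two orbits that stay in $\mathcal B$ and satisfy (7), and whose starting points differ only by adding $su$ to $f_j$. They have the same $h$, and $\|h\|\le C\epsilon$. Subtracting the two identities gives

$$|s|\le C\epsilon\sum_{t\ge0}(1-\theta)^t(1+\theta)^t|s|=C\epsilon\theta^{-2}|s|.$$

For small $\epsilon$ this forces $s=0$. The starting points of such orbits thus form a Borel set meeting each line of a fixed direction at most once. By Fubini's theorem this set is null, which proves the claim.

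Countably many of the neighborhoods $\mathcal B$ cover $\mathcal Z$, and only countably many pairs $(\Omega,\eta)$ can occur. By Lemmas 3 and 4, every run with a non-optimal limit reaches one of countably many null sets. It does so through a finite composition of maps $T_\Omega$. There are countably many such compositions, and by Lemma 5(b) each pulls null sets back to null sets. ∎

**Proof of Theorem 4.** The singular values of $X=\bar X$ are $2b$ and $2$. The optimum is $2$, attained by splitting the points according to their second coordinate, whereas $f(z_*)=2b^2$.

Write $z_t-z_*=(A_t,B_t)$. For small $s>0$, start in the interior of $\mathcal P$ with $\|A_0+sF_*\|<s^2$ and $\|B_0\|<s^2$. First consider the iteration with fixed $\eta$ in which $\hat G_t$ is set to $G_*$. Since $G_*^\top G_*=2I$ and $XG_*=2F_*$,

$$\hat F_t-F_*=\nu A_t+O(\|B_t\|),\qquad B_t=(1-\theta)^tB_0.$$

Here $\nu=(1+2\eta)^{-1}$ for AM and $\nu=1-2\eta$ for PG. Put $\mu=1-\theta+\theta\nu\in(1-\theta,1)$. Uniformly in $t$,

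$$A_t=-s\mu^tF_*+O(s^2\mu^t),\qquad B_t=O(s^2\mu^t).$$

Under either rule, row $i$ of the true $\hat G_t$ minimizes a convex function on a segment. This function is $f$ (linearized, for PG) plus the proximal term. At the vertex prescribed by $G_*$, its derivative toward the other vertex is $2\nu's\mu^t+O(s^2\mu^t)$, where $\nu'=\nu$ for AM and $\nu'=1$ for PG.

For small $s$ this derivative is positive for all $t$, and $\eta L(z_t)<1$. So the iteration considered is the true run, and it converges to $z_*$. ∎

### B. Technical Lemmas

**Proof of Lemma 1.** Put $a_{ij}=r_i^\top(f_j-Fg_i)$. For each $j$,

$$\sum_i(a_{ij})_+\le\gamma,\qquad\sum_ia_{ij}=\langle RG,\,f_j\mathbf 1^\top-F\rangle.$$

Hence $\sum_i|a_{ij}|\le2\gamma+(1+\sqrt k)\|F\|\|RG\|$. Finally, $(a_{ij})H_k=R^\top FH_k$. ∎

**Proof of Lemma 2.** Since $f$ is bounded on the sublevel set, it suffices to treat small $\delta$. Put $\bar R=RH_n$ and $\bar Y=\bar X-\bar R=FH_kG^\top H_n$. Both are bounded. The matrices $R\mathbf 1$ and $\bar RG$ are $O(\|RG\|)$. With Lemma 1, this gives

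$$\bar R\bar Y^\top=O(\delta),\qquad\bar R^\top\bar Y=O(\delta),\qquad\bar R^\top\bar Y\bar R^\top=(\bar R^\top FH_k)(\bar RG)^\top=O(\delta^2). \tag{8}$$

The first two expressions vanish together exactly when $\bar R\in\mathcal R$. By compactness, $\bar R=R_*+D$ with $R_*\in\mathcal R$, $D\mathbf 1=0$, and $D\to0$ uniformly as $\delta\to0$. Put $Y_*=\bar X-R_*$. The linear part of those two expressions is

$$D\mapsto(DY_*^\top-R_*D^\top,\ \ D^\top Y_*-R_*^\top D).$$

We show that this map is injective on $\{D:D\mathbf 1=0\}$. An element of its kernel satisfies $DY_*^\top Y_*=R_*R_*^\top D$ and $Y_*Y_*^\top D=DR_*^\top R_*$. Use singular bases of $\bar X$ for $\mathbb R^d$ and $\mathbf 1^\perp$. Let $a_i$ and $b_i$ be the diagonal entries of $Y_*$ and $R_*$, padded with zeros, so that $a_i+b_i=\sigma_i$ and $a_ib_i=0$.

If $D_{ij}\ne0$, then $a_j=b_i$ and $a_i=b_j$, so $\sigma_i=\sigma_j$. One of $i,j$ is at most $\min(d,n-1)$. Hence (R1) forces $i=j$ and $a_i=b_i>0$, a contradiction.

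Injectivity gives $\|D\|\le C(\delta+\|D\|^2)$, so $D=O(\delta)$. The third expression in (8) equals $-R_*^\top DR_*^\top+O(\|D\|^2)$. Thus the block of $D$ between the singular spaces of $R_*$ is $O(\delta^2)$, and so is $\langle R_*,D\rangle$. Therefore

$$2f=\|R_*+D\|^2+\|R\mathbf 1\|^2/n=\|R_*\|^2+O(\delta^2).\qquad∎$$

**Proof of Lemma 3.** Write $\Delta_t=\hat z_t-z_t=(\Delta_F,\Delta_G)$. For each rule we find $s_t\ge0$ such that

$$f(z_t)-f(z_{t+1})\ge c\eta_ts_t^2,\qquad\|\Delta_t\|\le C\eta_ts_t,\qquad\operatorname{dist}(f(z_t),\mathcal C)\le C(1+\|F_t\|)^2s_t^2. \tag{9}$$

*PG.* Take $s_t=\|\Delta_t\|/\eta_t$. On $\mathcal P$, formula (2) gives

$$\|\nabla^2f\|_{\rm op}\le n+\|F\|^2+\|R\|\le\tfrac32(n+\|F\|^2)+\|X\|. \tag{10}$$

The step rule gives $\|\Delta_F\|\le(\sqrt n+\|F_t\|)/8$. Hence $\eta_t\|\nabla^2f\|_{\rm op}\le\frac12$ on the segment $[z_t,\hat z_t]$. The projection inequality gives $\langle\nabla f,\Delta_t\rangle\le-\eta_ts_t^2$, so $f$ decreases by at least $\theta\eta_ts_t^2/2$.

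We also have $\|R_tG_t\|\le s_t$. The feasible matrices $G$ form a set of diameter $\sqrt{2n}$, so the projection inequality gives

$$\gamma(z_t)\le\big(\sqrt{2n}+\eta_t\|R_t\|\|F_t\|\big)s_t\le Cs_t.$$

Lemma 2 completes (9).

*AM.* Take $s_t^2=f(z_t)-f(\hat z_t)$ and drop the index $t$. If $R=0$, the run is constant from then on, so assume $R\ne0$. Optimality in the two subproblems gives

$$s^2\ge\|\Delta\|^2/\eta+\tfrac12\|\hat F\Delta_G^\top\|^2.$$

Let $\hat R$ be the residual at $\hat z$. Then $\|\hat R\|\le\|R\|-s^2/\|R\|$. The next residual is

$$(1-\theta)R+\theta\hat R+\theta(1-\theta)\Delta_F\Delta_G^\top.$$

Since $(1-\theta)\eta\|R\|\le1$, its norm is at most $\|R\|-\theta s^2/(2\|R\|)$. So $f$ decreases by at least $\theta s^2/4$, and $\eta$ does not change after $t=0$.

Put $R'=X-\hat FG^\top$, so that $R'G=\Delta_F/\eta$ and $\|R'\|\le\|R\|$. Then

$$\hat R\hat G=\Delta_F/\eta+R'\Delta_G-\hat F\Delta_G^\top\hat G=O(s),\qquad\gamma(\hat z)\le\sqrt{2n}\,\|\Delta_G\|/\eta=O(s).$$

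Since $\|\hat F\|\le\|F\|+C$, Lemma 2 applied at $\hat z$ completes (9).

*Convergence.* Let $\epsilon_t=f(z_t)-\lim f(z_t)$. For large $t$ we have $\epsilon_t\le\operatorname{dist}(f(z_t),\mathcal C)$, whether or not the limit belongs to $\mathcal C$. So (9) gives

$$\sqrt{\epsilon_t}-\sqrt{\epsilon_{t+1}}\ge c\,\frac{\|\Delta_t\|}{1+\|F_t\|}.$$

The fractions on the right are summable, and they bound the increments of $\log(1+\|F_t\|)$. Hence $F_t$ is bounded and $\eta_t$ is eventually constant.

Now (9) gives $\epsilon_{t+1}\le(1-c)\epsilon_t$ and $\|\Delta_t\|\le C\sqrt{\epsilon_t}$ for large $t$. Thus $z_t$ converges with negligible error. Its limit satisfies $\hat z=z$, so it is stationary. ∎

**Lemma 5.** *(a) Let $z_*\in\mathcal E_\Omega$ be stationary, with $\eta L(z_*)\le1$. Then $S(z_*)=z_*$, the operator $\Lambda=Q(z_*)DS(z_*)$ is SPD, and $Q(z_*)-\Lambda\preceq\eta\nabla^2f(z_*)$. Moreover,*

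$$M_\Omega:=DT_\Omega(z_*)=(1-\theta)I+\theta Q_\Omega^+\Lambda \tag{11}$$

*is SPD for the inner product $\langle\cdot,\Lambda\cdot\rangle$.*

*(b) If $\eta L\le1$ at some feasible point, then preimages of null sets under $T_\Omega$ are null.*

*Proof.* (a) Lemma 1 gives $S(z_*)=z_*$. For PG, $\Lambda=I-\eta\nabla^2f$, which is SPD by (10).

For AM, let $D_1,D_{12},D_2$ be the $FF$, $FG$ and $GG$ blocks of the Hessian. Then $D_1\succeq0$ and $Q=\operatorname{diag}(I,I+\eta D_2)$. Differentiating the two optimality equations gives

$$\Lambda(A,B)=(\hat A,\ B-\eta D_{12}^*\hat A),\qquad\hat A=(I+\eta D_1)^{-1}(A-\eta D_{12}B).$$

This operator is symmetric. Its quadratic form is $\langle A-\eta D_{12}B,\hat A\rangle+\|B\|^2$, which is positive definite. For $w=(A,B)$, completing the square gives

$$\langle w,(Q-\Lambda)w\rangle=\min_{A'}\Big\{\eta\langle(A',B),\nabla^2f\,(A',B)\rangle+\|A'-A\|^2\Big\}\le\eta\langle w,\nabla^2f\,w\rangle.$$

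For both rules, (11) follows from (3) with $o=S(z_*)$. Finally, $\Lambda M_\Omega=(1-\theta)\Lambda+\theta\Lambda Q_\Omega^+\Lambda$ is SPD.

(b) It suffices to find one point where $DT_\Omega$ is invertible. By analyticity, $T_\Omega$ is then a local diffeomorphism outside a null set.

For PG, (11) holds at every point with $\Lambda=I-\eta\nabla^2f$, and $\Lambda$ is SPD at the given feasible point. For AM, take a feasible $G$ supported in $\Omega$, and take $F=-\eta XG$. Then $\hat F=0$ and $S(z)=(0,G)\in\mathcal E_\Omega$. Both optimality equations are differentiated at the same point $(0,G)$. So the calculation in (a) again gives (11) with $\Lambda$ SPD. ∎

Two asymptotic lemmas prepare the proof of Lemma 4. A map $\Psi$ on a Euclidean space is *piecewise SPD* if finitely many closed polyhedral cones cover the space and $\Psi$ agrees with an SPD operator on each. A sequence is *subexponential* if $\limsup\|u_t\|^{1/t}\le1$.

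**Lemma 6.** *Let $\Psi$ be piecewise SPD and let $p$ be a vector polynomial. Suppose $u_t$ is subexponential and $u_{t+1}-\Psi(u_t)-p(t)$ is negligible. Then either $u_t$ is negligible, or $u_t/t^r$ has a nonzero limit for some integer $r\ge0$.*

*Proof.* Put $\psi(u)=u-\Psi(u)$ and $q(u)=\frac12\langle u,\psi(u)\rangle$. On each cone, $\psi$ is one of finitely many symmetric matrices $Z\preceq I$. Hence $|q|\le C\|\psi\|^2$, and integration along segments gives

$$-C\|u'-u\|^2\le q(u')-q(u)-\langle\psi(u),u'-u\rangle\le\tfrac12\|u'-u\|^2. \tag{12}$$

We use the following scalar fact. Suppose $a_t$ is subexponential and $a_{t+1}\le a_t-c|a_t|+b_t$, with $0<c<1$ and $b_t\ge0$. If $b_t$ is $O(t^m)$, or is negligible, then the same holds for $a_t$. For the upper bound, iterate $a_{t+1}\le(1-c)a_t+b_t$. For the lower bound, $a_{t+1}\le(1+c)a_t+b_t$ gives $a_t\ge-\sum_{i\ge0}(1+c)^{-i-1}b_{t+i}$.

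*Step 1: polynomial growth.* Let $r_0=\max(\deg p,0)$. By (12),

$$q(u_{t+1})\le q(u_t)-\tfrac12\|\psi(u_t)\|^2+O(t^{2r_0}).$$

The scalar fact gives $q(u_t)=O(t^{2r_0})$. It follows that $\psi(u_t)=O(t^{r_0})$ and $u_t=O(t^{r_0+1})$.

*Claim.* Let $r\ge r_0$ be an integer with $u_t=o(t^{r+1})$, and let $p_0$ be the coefficient of $t^r$ in $p$. Then $u_t/t^r$ converges to some $v$ with $\psi(v)=p_0$. If $r=0$, the error is negligible.

The claim implies the lemma. Start at $r=r_0+1$. If $v=0$ and $r>0$, then $p_0=0$ and the claim applies to $r-1$. Continue until $v\ne0$ or $r=0$. It remains to prove the claim.

*Step 2: an energy inequality.* Put $v_t=u_t/[t(t+1)\cdots(t+r-1)]$, where the empty product is $1$. Put $\Delta_t=v_{t+1}-v_t$ and $y_t=\psi(v_t)-p_0$. The recursion becomes

$$\Delta_t=-y_t-\nabla\ell(v_{t+1})/t+e_t. \tag{13}$$

For $r>0$, here $\ell(v)=\|rv-p_1\|^2/(2r)$ for a fixed vector $p_1$, and $e_t=O(t^{-2})$. For $r=0$, $\ell=0$ and $e_t$ is negligible. Since $v_t=o(t)$, we have $\Delta_t+y_t\to0$.

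Define $\phi_t=q(v_t)-\langle p_0,v_t\rangle$, $\ell_t=\ell(v_t)$ and $D_t=\phi_t+\ell_t/(t-1)$. By (12), (13) and convexity of $\ell$,

$$D_{t+1}\le D_t-\frac{\ell_t}{t(t-1)}-\tfrac14\|\Delta_t\|^2+\|e_t\|^2. \tag{14}$$

Step 1 gives $\phi_t=o(t)$, and $D_t\ge\phi_t$. So $\liminf\|y_t\|=0$, since otherwise (14) would give $D_t\le-ct$ for large $t$.

Let $Z_t$ be a matrix of $\psi$ at $v_t$. Whenever $y_t=Z_tv_t-p_0$ is small enough, finiteness of the family forces $p_0\in\operatorname{range}Z_t$. In that case

$$\phi_t=-\tfrac12\langle p_0,Z_t^\dagger p_0\rangle+\tfrac12\langle y_t,Z_t^\dagger y_t\rangle. \tag{15}$$

Thus $D_t$ is bounded below along a subsequence. By (14), $D_t$ converges, and both $\sum\|\Delta_t\|^2$ and $\sum\ell_t/t^2$ are finite. Hence $y_t\to0$, and (12) gives $\phi_{t+1}-\phi_t\to0$.

The first term of (15) takes finitely many values, so it is eventually constant. Subtract this constant from $\phi_t$ and $D_t$. Then $\phi_t\to0$, and for large $t$,

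$$|\phi_t|\le C\|y_t\|^2\le C\big(\|\Delta_t\|^2+\ell_t/t^2+\|e_t\|^2\big). \tag{16}$$

If $r=0$, then (14), (16) and the scalar fact show that $\phi_t$ is negligible. By (14), so is $\Delta_t$, which proves the claim in this case.

*Step 3: the case $r>0$.* The sequence $\ell_t/(t-1)=D_t-\phi_t$ converges. Its limit is $0$ because $\sum\ell_t/t^2<\infty$. So $D_t\to0$, and summing (14) from $t$ onward gives $\|\Delta_t\|^2\le4D_t+O(t^{-3})$.

Hence $E_t:=1+(t-1)D_t\ge\frac12$ for large $t$. By (16),

$$\ell_t/(t-1)=D_t-\phi_t\le C\big(|D_t|+t^{-3}+\ell_t/t^2\big),$$

so $\ell_t\le CE_t$. Multiplying (14) by $t$ and using (16), we obtain for large $t$

$$E_{t+1}\le E_t+\phi_t-\tfrac t4\|\Delta_t\|^2+O(t^{-3})\le(1+C/t^2)E_t-\tfrac t8\|\Delta_t\|^2.$$

Therefore $\sum t\|\Delta_t\|^2<\infty$. By Cauchy–Schwarz, the variation of $v_t$ on the block $[2^m,2^{m+1})$ tends to $0$. We can also choose one time in each block so that $t\Delta_t\to0$ along these times.

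Let $P_t$ be the orthogonal projector onto $\ker Z_t$, so that $P_ty_t=0$. At the chosen times, (13) gives $P_t(rv_t-p_1)\to0$. Since also $Z_tv_t-p_0\to0$, at these times $v_t$ is within $o(1)$ of

$$Z_t^\dagger p_0+P_tp_1/r.$$

These points form a finite set, and the whole sequence approaches that set. Since $\Delta_t\to0$, the sequence converges. Its limit satisfies $\psi(v)=p_0$ because $y_t\to0$. ∎

The next proof replaces infinitely many iterated equations by finitely many generators of an ideal. This device is classical for smooth dynamics; see, for example, [12].

**Lemma 7.** *Let $W$ be a Euclidean space. Let $T:(W,0)\to(W,0)$ and $\chi:(W,0)\to(\mathbb R^m,0)$ be analytic germs, with $M=DT(0)$ SPD and $K=D\chi(0)$ onto. Let $\omega:\mathbb R^m\to\mathbb R^m$ satisfy $\|\omega(y)\|\le C\|y\|$, and suppose $\Psi(w)=Mw+K^*\omega(Kw)$ is piecewise SPD. Let $z_t$ be negligible, with*

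$$z_{t+1}=T(z_t)+K^*\omega(\chi(z_t))+O(\|z_t\|\|\chi(z_t)\|). \tag{17}$$

*Then either $\chi(z_t)=0$ for all large $t$, or $\chi(z_t)/a_t$ has a nonzero limit for some positive sequence $a_t$.*

*Proof.* The ring $\mathcal O$ of real-analytic germs at $0$ is Noetherian and local. Let $\mathfrak m$ be its maximal ideal. Let $\mathcal I$ be the ideal generated by the components of all $\chi\circ T^s$, $s\ge0$. Finitely many of these components generate $\mathcal I$. Composition with $T$ preserves $\mathcal I$ and $\mathfrak m$.

We use two standard results [15]. By Nakayama's lemma, lifts of a basis of $\mathcal I/\mathfrak m\mathcal I$ generate $\mathcal I$. By the Artin–Rees lemma, $\mathcal I\cap\mathfrak m^l\subset\mathfrak m\mathcal I$ for some $l\ge2$.

*Step 1: generators.* The space $W_1=\{\nabla h(0):h\in\mathcal I\}$ is $M$-invariant and contains $\operatorname{range}K^*$. So its orthogonal projector $\pi$ commutes with $M$, and $\Psi$ restricts to a piecewise SPD map of $W_1$.

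Choose a $W_1$-valued germ $h_1$ with components in $\mathcal I$ and $Dh_1(0)=\pi$. After adding $K^*(KK^*)^{-1}(\chi-Kh_1)$ to it, we also have $Kh_1=\chi$. Let the components of $h_2$ lift a basis of $(\mathcal I\cap\mathfrak m^2)/\mathfrak m\mathcal I$.

The components of $h=(h_1,h_2)$ then generate $\mathcal I$. So every element of $\mathfrak m\mathcal I$ is $O(\|z\|\|h(z)\|)$. For some matrices $N_1,N_2$,

$$h_1\circ T\equiv Mh_1+N_1h_2,\qquad h_2\circ T\equiv N_2h_2\pmod{\mathfrak m\mathcal I}.$$

On $\mathcal O/\mathfrak m^l$, composition with $T$ is triangular in the monomials of eigen-coordinates of $M$, with positive diagonal. By Artin–Rees, $(\mathcal I\cap\mathfrak m^2)/\mathfrak m\mathcal I$ is an invariant subquotient of this space. Hence all eigenvalues of $N_2$ are real and positive.

*Step 2: asymptotics.* Put $\xi_t=(w_t,\zeta_t)=h(z_t)$. Since $Dh_1(0)=\pi$ and $Dh_2(0)=0$, equation (17) gives

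$$w_{t+1}=\Psi(w_t)+N_1\zeta_t+O(\|z_t\|\|\xi_t\|),\qquad\zeta_{t+1}=N_2\zeta_t+O(\|z_t\|\|\xi_t\|).$$

Thus $c\|\xi_t\|\le\|\xi_{t+1}\|\le C\|\xi_t\|$ for large $t$. If $\xi_t$ eventually vanishes, so does $\chi(z_t)=Kw_t$. Otherwise $\lambda=\limsup\|\xi_t\|^{1/t}$ lies in $(0,\infty)$. The sequence $\xi_t/\lambda^t$ is then subexponential and not negligible, while the error terms divided by $\lambda^t$ are negligible.

Split $\zeta_t/\lambda^t$ along the generalized eigenspaces of $N_2/\lambda$. Components with eigenvalue below $1$ are negligible by forward iteration. Those with eigenvalue above $1$ are negligible by backward iteration. For eigenvalue $1$, the positive and negative matrix powers are polynomial in $t$, so that component is a polynomial plus a negligible sequence.

Lemma 6, with the map $\Psi/\lambda$, therefore applies to $w_t/\lambda^t$. Combining the two parts of $\xi_t$, we find $r\ge0$ such that $\xi_t/a_t$ has a nonzero limit, where $a_t=\lambda^tt^r$.

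*Step 3: the limit of $\chi$.* The sequence $\chi(z_t)/a_t=Kw_t/a_t$ converges. Suppose its limit is $0$. Then (17) gives $z_{t+s}=T^s(z_t)+o(a_t)$ for each fixed $s$, so $\chi(T^s(z_t))=o(a_t)$. Finitely many components of these germs generate $\mathcal I$. Hence $\xi_t=o(a_t)$, contradicting Step 2. ∎

**Proof of Lemma 4.** By Lemma 3, we may take $\eta$ constant and move the origin to $z_\infty$, so that $z_t$ and $\hat z_t$ are negligible. Let $\mathcal A$ be the set of zero positions of $G_\infty$. For large $t$, only the constraints in $\mathcal A$ can be active at $\hat z_t$.

Let $\mu_{a,t}\ge0$ be their multipliers in the $Q(z_t)$-projection that defines $\hat z_t$. Then $\mu_{a,t}\hat z_{a,t}=0$. The coordinates indexed by $\mathcal A$ are linearly independent on $\mathcal W$, because $\mathcal A$ contains no full row.

Let $\mathcal A_0$ consist of those $a\in\mathcal A$ with $\hat z_{a,t}=0$ for all large $t$, and let $\Omega=([n]\times[k])\setminus\mathcal A_0$. Let $\mathcal U$ consist of those $a\in\mathcal A\setminus\mathcal A_0$ with $\mu_{a,t}>0$ infinitely often. If $\mathcal U$ is empty, the lemma holds with this $\Omega$.

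Suppose $\mathcal U$ is not empty. Let $E:\mathcal W\to\mathbb R^{\mathcal U}$ select the coordinates in $\mathcal U$. It maps $\mathcal W_\Omega$ onto $\mathbb R^{\mathcal U}$. Put $\mu_t=(\mu_{a,t})_{a\in\mathcal U}$ and

$$\chi(z)=EQ_\Omega^+(z)Q(z)S(z),\qquad\Gamma(z)=EQ_\Omega^+(z)E^\top.$$

The matrix $\Gamma(z)$ is SPD. For large $t$, the optimality conditions of the projection give

$$z_{t+1}=T_\Omega(z_t)+\theta Q_\Omega^+(z_t)E^\top\mu_t,\qquad0\le\mu_t\ \perp\ E\hat z_t=\chi(z_t)+\Gamma(z_t)\mu_t\ge0. \tag{18}$$

Let $\mu^0(y)$ minimize $\frac12\mu^\top\Gamma(0)\mu+y^\top\mu$ over $\mu\ge0$. This map is Lipschitz and positively homogeneous. From (18) we get $\|\mu_t\|\le C\|\chi(z_t)\|$ and

$$\mu_t=\mu^0\big(\chi(z_t)+(\Gamma(z_t)-\Gamma(0))\mu_t\big)=\mu^0(\chi(z_t))+O(\|z_t\|\|\chi(z_t)\|).$$

Give $\mathcal W$ the inner product $\langle\cdot,\Lambda\cdot\rangle$ of Lemma 5. The map $K=D\chi(0)=EQ_\Omega^+(0)\Lambda$ is onto, and its adjoint is $K^*=Q_\Omega^+(0)E^\top$. Thus (17) holds with $T=T_\Omega$ and $\omega=\theta\mu^0$. In terms of the original inner product, the associated map is

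$$\Psi(w)=(1-\theta)w+\theta\arg\min_{v\in\mathcal W_\Omega,\;Ev\ge0}\big\{\tfrac12\langle v,Q(0)v\rangle-\langle\Lambda w,v\rangle\big\}.$$

Each choice of active constraints determines a closed polyhedral cone on which $\Psi$ is an operator of the form (11). So $\Psi$ is piecewise SPD, and Lemma 7 applies.

If $\chi(z_t)$ eventually vanishes, so does $\mu_t$, contrary to the definition of $\mathcal U$. Otherwise $\chi(z_t)/a_t\to y\ne0$, and

$$(\mu_t,\;E\hat z_t)/a_t\longrightarrow\big(\mu^0(y),\ y+\Gamma(0)\mu^0(y)\big)\ne0.$$

Hence, for some $a\in\mathcal U$, either $\mu_{a,t}>0$ for all large $t$, or $\hat z_{a,t}>0$ for all large $t$. By complementarity, the first case gives $a\in\mathcal A_0$, and the second gives $\mu_{a,t}=0$ eventually. Both contradict $a\in\mathcal U$. ∎
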